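# A short proof of second order sufficiency for parabolic optimal control problems with pointwise state constraints

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 35K20, 35K58, 49K20.

*Key words and phrases.* Semilinear parabolic equation, optimal control, state constraints, quadratic growth.

**Abstract.** We give a short proof of a theorem of Krumbiegel and Rehberg on the distributed control of semilinear parabolic equations in space dimension two or three, under box constraints on the control and pointwise constraints on the state. The first order conditions, a linearized Slater condition and a coercivity condition on an extended critical cone together imply quadratic growth in $L^2$ within an $L^\infty$-neighbourhood. The domain is Lipschitz, the diffusion coefficient is bounded, symmetric and elliptic, and the boundary conditions are mixed. We assume that the $L^2$-domain of the elliptic operator embeds into a Hölder space, which follows from the original hypotheses. The proof uses two elementary linear estimates and one explicitly given critical direction.

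## 1. Introduction

In this paper we simplify the proof of the second order sufficient conditions of Krumbiegel and Rehberg [9, Theorem 4.2] for state constrained semilinear parabolic problems in two and three space dimensions. Their theorem concerns a feasible control satisfying the first order conditions, a linearized Slater condition and the coercivity condition (SSC) of Section 4. It asserts that the cost grows quadratically in $L^2$ among feasible controls that are close in $L^\infty$. Such growth estimates are the usual starting point for stability and discretization results.

Extended critical cones go back to Maurer and Zowe [11]. Casas, Tröltzsch and Unger [4] introduced the form of (SSC) used here for elliptic problems. Parabolic problems in one space dimension were treated by Raymond and Tröltzsch [12] and by Casas, de los Reyes and Tröltzsch [2]. In higher dimensions the solution operator no longer maps $L^2$ into the continuous functions. The key observation of [9], which we retain, is that the *linearization error* of the state is nevertheless bounded uniformly by the squared $L^2$-norm of the control increment.

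Later, Hoppe and Neitzel [8] studied quasilinear equations. Casas, Mateos and Rösch [3] obtained local optimality in the sense of $L^2$ for Dirichlet conditions and a cost with a Tikhonov term. Casas, Chrysafinos and Mateos [1] treated a reaction-diffusion system with boundary control. The theorem of [3] is a different statement, since it requires coercivity also in directions that violate the linearized state constraint, and we do not reprove it. We know of no proof of the theorem of [9] other than the original one, which follows [4].

Our argument differs from that proof in three respects.

- The uniform estimate for the linearization error comes from the chain
$$L^2(Q)\xrightarrow{\ \text{solve}\ }L^\infty(0,T;H^1)\xrightarrow{\ \text{square}\ }L^\infty(0,T;L^2)\xrightarrow{\ \text{solve}\ }C(\overline Q).$$
Both solution steps follow from the spectral theorem and a Hölder bound for the elliptic operator. Maximal parabolic regularity and interpolation spaces are not needed.
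- We expand the cost directly. This requires neither differentiability of the control-to-state map nor a regularity theory for the adjoint equation with measure data.
- We write down the critical direction by a formula, in place of the Robinson–Ursescu theorem. For any competitor that could violate the growth estimate, this direction lies in the extended cone. The two cases of [4, 9] therefore reduce to one.

The individual devices are known. The energy estimate occurs in the proof of [9, Theorem 2.16]. Bounds from $L^2$ to $L^\infty$ for semigroups are classical [5], and the last arrow above is also used in [1, Lemma 2.4]. Repairing an inequality with a multiple of a Slater direction is the idea behind Robinson's error bound [13]. Playing first order growth against second order growth comes from [11, 4]. Our contribution is their combination into a short proof. It yields every growth constant below half the coercivity constant, and it needs the Slater inequality only on the active set.

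Section 2 contains the problem and the estimates for the equations. In Section 3 we state the first order conditions and expand the cost. The theorem is proved in Section 4. The appendix checks that the hypotheses of [9] imply ours. All numbered references to [9] are to the preprint version.

## 2. The semilinear parabolic problem

We consider the problem

$$
\left.\begin{aligned}
\min\ J(y,u)&:=\iint_Q L(x,t,y,u)\,dx\,dt+\iint_\Sigma l(x,t,y)\,d\sigma\,dt,\\
y_t-\nabla\cdot\kappa\nabla y+d(x,t,y)&=u\quad\text{in }Q:=\Omega\times(0,T),\\
\nu\cdot\kappa\nabla y&=0\quad\text{on }\Gamma\times(0,T),\\
y&=0\quad\text{on }(\partial\Omega\setminus\Gamma)\times(0,T),\\
y(\cdot,0)&=0\quad\text{in }\Omega,\\
u\in U_{ad},\qquad y&\ge y_c\quad\text{on }K.
\end{aligned}\right\}\tag{P}
$$

Here $\Sigma:=\partial\Omega\times(0,T)$ and $U_{ad}:=\{u\in L^\infty(Q):u_a\le u\le u_b\}$ with real numbers $u_a<u_b$. The set $K\subset\overline Q$ is compact, possibly equal to $\overline Q$, and $y_c\in C(K)$.

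### 2.1. Notation and assumptions

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\Gamma\subset\partial\Omega$ be relatively open. The space $W^{1,q}_\Gamma$ is the closure in $W^{1,q}(\Omega)$ of the smooth functions vanishing near $\partial\Omega\setminus\Gamma$. We put $V:=W^{1,2}_\Gamma$.

We use the following standard facts. The space $V$ embeds into $L^4(\Omega)$ and compactly into $L^2(\Omega)$. The trace map $V\to L^2(\partial\Omega)$ is bounded. The measure of $\Omega\cap B(x,r)$ is at least a fixed positive multiple of $r^n$ for $x\in\overline\Omega$ and $0<r\le1$.

The norms of $L^p(Q)$, $L^\infty(0,T;L^2(\Omega))$ and $L^\infty(0,T;V)$ are written $\|\cdot\|_p$, $\|\cdot\|_{\infty,2}$ and $\|\cdot\|_{\infty,V}$. The embedding into $L^4(\Omega)$ and the trace bound give

$$\|w_1w_2\|_{\infty,2}+\|w_1w_2\|_{L^1(\Sigma)}\le c\,\|w_1\|_{\infty,V}\|w_2\|_{\infty,V}.\tag{2.1}$$

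The coefficient $\kappa$ is measurable, bounded, symmetric and uniformly elliptic. Let $A\ge1$ be the selfadjoint operator in $L^2(\Omega)$ associated with the form $\int_\Omega(\kappa\nabla\psi\cdot\nabla\phi+\psi\phi)\,dx$ on $V$. Then $\|A^{1/2}\cdot\|_{L^2(\Omega)}$ is an equivalent norm on $V$.

The next two assumptions are in force throughout Sections 2–4.

**Assumption 2.1.** *There is $\alpha\in(0,1)$ such that $\|\psi\|_{C^\alpha(\overline\Omega)}\le c\|A\psi\|_{L^2(\Omega)}$ for all $\psi\in\operatorname{dom}A$.*

This follows by Sobolev embedding from the elliptic regularity assumed in [9], see Section 5.1.

**Assumption 2.2.** *The functions $d$, $l$, $L$ are measurable in $(x,t)$ and twice differentiable in the remaining variables. At $y=0$, respectively $(y,u)=(0,0)$, they and their first and second derivatives are essentially bounded. The second derivatives are Lipschitz continuous on bounded sets, uniformly in $(x,t)$.*

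These are the conditions (A1)–(A4) of [9]. On bounded sets they give uniform bounds for the derivatives and a cubic remainder in the second order Taylor formula.

Equations are understood weakly in $L^2(0,T;V)\cap H^1(0,T;V^*)\subset C([0,T];L^2(\Omega))$, always with the boundary conditions of (P). A *solution pair* $(y,u)$ consists of $u\in U_{ad}$ and a bounded weak solution $y$ of the state equation on $(0,T)$. Such a $y$ is continuous on $\overline Q$ by Lemma 2.3 below. The pair is *feasible* if $y\ge y_c$ on $K$. We only compare given pairs, so no existence theorem for the nonlinear equation is needed.

### 2.2. Analysis of the linear equation

For $a,f\in L^\infty(Q)$ consider

$$w_t-\nabla\cdot\kappa\nabla w+aw=f,\qquad w(0)=0.\tag{2.2}$$

By the basic existence theorem for linear parabolic equations [10, Ch. III] and Gronwall's lemma, there is a unique weak solution, and $\|w\|_{\infty,2}\le c\|f\|_2$.

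**Lemma 2.3.** *The solution of (2.2) is continuous on $\overline Q$ and satisfies*

$$\|w\|_{\infty,V}\le c\|f\|_2,\qquad \|w\|_\infty\le c\|f\|_{\infty,2}.\tag{2.3}$$

*The constant depends on $a$ only through a bound for $\|a\|_\infty$.*

*Proof.* Put $F:=f+(1-a)w$. Then $\|F\|_2\le c\|f\|_2$, $\|F\|_{\infty,2}\le c\|f\|_{\infty,2}$ and

$$w(t)=(EF)(t):=\int_0^te^{-(t-s)A}F(s)\,ds.\tag{2.4}$$

Expand in an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_j$. The Cauchy–Schwarz inequality gives

$$\lambda_jw_j(t)^2=\lambda_j\Big(\int_0^te^{-\lambda_j(t-s)}F_j(s)\,ds\Big)^2\le\frac12\int_0^TF_j(s)^2\,ds.$$

Summation over $j$ proves the first estimate.

For $\psi\in\operatorname{dom}A$, $x\in\overline\Omega$ and $0<r\le1$, compare $\psi(x)$ with the mean of $\psi$ over $\Omega\cap B(x,r)$. By Assumption 2.1,

$$|\psi(x)|\le c\,r^{-n/2}\|\psi\|_{L^2(\Omega)}+c\,r^\alpha\|A\psi\|_{L^2(\Omega)}.$$

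Take $\psi=e^{-tA}\phi$, for which $\|\psi\|_{L^2(\Omega)}\le\|\phi\|_{L^2(\Omega)}$ and $\|A\psi\|_{L^2(\Omega)}\le t^{-1}\|\phi\|_{L^2(\Omega)}$. The choice $r^{\alpha+n/2}=t/T$ yields

$$\|e^{-tA}\phi\|_{C(\overline\Omega)}\le c\,t^{-\theta}\|\phi\|_{L^2(\Omega)}\quad(0<t\le T),\qquad\theta:=\frac n{n+2\alpha}<1.\tag{2.5}$$

Since $t^{-\theta}$ is integrable, the second estimate follows from (2.4).

Finally, extend $w$ by zero to negative times. For $0<\eta<T$, the function $t\mapsto e^{-\eta A}w(t-\eta)$ is continuous with values in $C(\overline\Omega)$. By (2.4) and (2.5) it differs from $w$ by at most $c\eta^{1-\theta}\|F\|_{\infty,2}$. Thus $w$ is a uniform limit of continuous functions. ∎

### 2.3. Discussion of the state equation

From now on we fix a feasible pair $(\bar y,\bar u)$. Derivatives of $d$, $l$, $L$ written without arguments are evaluated at this pair. Let $Sf$ be the solution of (2.2) with $a=d_y$.

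For any other solution pair $(y,u)$ we write

$$v:=u-\bar u,\qquad z:=y-\bar y,\qquad R:=d(\cdot,y)-d(\cdot,\bar y)-d_yz.$$

Subtracting the two state equations gives the exact identity

$$z=S(v-R).\tag{2.6}$$

Constants $c$, and those implied by $O(\cdot)$, are independent of $(y,u)$ and of the radius $\rho$ below.

**Lemma 2.4.** *There is $\rho_0\in(0,1]$ such that every solution pair with $\|v\|_\infty\le\rho\le\rho_0$ satisfies*

$$\|z\|_\infty\le c\rho,\qquad\|z\|_{\infty,V}\le c\|v\|_2,\qquad\|z-Sv\|_\infty\le c\|v\|_2^2.\tag{2.7}$$

*Proof.* Let $T'\le T$ be maximal with $|z|\le1$ on $\overline\Omega\times[0,T']$. On $(0,T')$ the function $z$ solves (2.2) with

$$f=v,\qquad a=\int_0^1d_y(\cdot,\bar y+sz)\,ds,$$

and $|a|\le c$ there. Extend $a$ by zero for $t>T'$. Uniqueness and Lemma 2.3 give $|z|\le c\rho$ up to time $T'$. If $c\rho_0<1$, the continuity of $z$ forces $T'=T$, and Lemma 2.3 gives the first two estimates.

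Since now $|R|\le cz^2$, we obtain from (2.6), (2.3) and (2.1)

$$\|z-Sv\|_\infty=\|SR\|_\infty\le c\|z^2\|_{\infty,2}\le c\|z\|_{\infty,V}^2\le c\|v\|_2^2.\qquad∎$$

## 3. First order conditions and expansion of the cost

We state the adjoint equation in transposed form, as in [3]. Section 5.2 derives this form from the one in [9].

**Definition 3.1.** *Let $\bar p\in L^1(Q)$, and let $\bar\mu\ge0$ be a finite Borel measure on $K$. The pair $(\bar y,\bar u)$ satisfies the first order conditions with $(\bar p,\bar\mu)$ if*

$$\iint_Q\bar pf=\ell(Sf)\qquad\forall f\in L^\infty(Q),\tag{3.1}$$

$$\iint_Q(\bar p+L_u)(u-\bar u)\ge0\qquad\forall u\in U_{ad},\tag{3.2}$$

$$\int_K(\bar y-y_c)\,d\bar\mu=0,\tag{3.3}$$

*where*

$$\ell(w):=\iint_QL_yw+\iint_\Sigma l_yw-\int_Kw\,d\bar\mu.$$

We assume these conditions for the rest of this section. The functional $\ell$ is bounded on $C(\overline Q)$. Hence (3.1) and (2.3) give

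$$\Big|\iint_Q\bar pf\Big|\le c\|f\|_{\infty,2}\qquad\forall f\in L^\infty(Q).\tag{3.4}$$

For $h,k\in L^\infty(Q)$ define the symmetric form

$$B[h,k]:=\iint_Q\Big((L_{yy}-\bar p\,d_{yy})\,Sh\,Sk+L_{yu}(k\,Sh+h\,Sk)+L_{uu}hk\Big)+\iint_\Sigma l_{yy}\,Sh\,Sk.$$

This is the second derivative $\mathcal L''(\bar u,\bar\mu)$ of the Lagrangian in [9, (3.12)]. We use only the formula. By (2.1) and (2.3), together with (3.4) for the term containing $\bar p$,

$$|B[h,k]|\le c\|h\|_2\|k\|_2.\tag{3.5}$$

**Proposition 3.2.** *Every solution pair with $\|v\|_\infty\le\rho\le\rho_0$ satisfies*

$$J(y,u)-J(\bar y,\bar u)=\iint_Q(\bar p+L_u)v+\int_Kz\,d\bar\mu+\frac12B[v,v]+O(\rho\|v\|_2^2).\tag{3.6}$$

*Proof.* Since $|z|+|v|\le c\rho$, Taylor's formula gives, almost everywhere,

$$\begin{aligned}
L(\cdot,y,u)-L(\cdot,\bar y,\bar u)&=L_yz+L_uv+\tfrac12\big(L_{yy}z^2+2L_{yu}zv+L_{uu}v^2\big)+O\big(\rho(z^2+v^2)\big),\\
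l(\cdot,y)-l(\cdot,\bar y)&=l_yz+\tfrac12l_{yy}z^2+O(\rho z^2),\\
R&=\tfrac12d_{yy}z^2+O(\rho z^2).
\end{aligned}$$

By (2.6), the choice $f=v-R$ in (3.1) yields

$$\iint_QL_yz+\iint_\Sigma l_yz=\iint_Q\bar pv-\iint_Q\bar pR+\int_Kz\,d\bar\mu.$$

Integrate the first two expansions, and insert this identity and the third expansion. The three remainders contribute $O(\rho\|v\|_2^2)$, by (2.1), (2.7) and (3.4). This proves (3.6) with $z$ in place of $Sv$ in the formula for $B[v,v]$.

It remains to replace $z$ by $Sv$. We have $|z-Sv|\le c\|v\|_2^2$ and $|z|+|Sv|+|v|\le c\rho$. The replacement therefore changes $z^2$ and $zv$ uniformly by $O(\rho\|v\|_2^2)$. As their coefficients are integrable, (3.6) follows. ∎

## 4. Second order sufficient optimality conditions

Let $K_0:=\{(x,t)\in K:\bar y(x,t)=y_c(x,t)\}$ be the active set. We use the linearized Slater condition in the following form.

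**Assumption 4.1.** *There are $u_0\in U_{ad}$ and $\gamma>0$ such that $S(u_0-\bar u)\ge\gamma$ on $K_0$.*

The cones and the coercivity condition are those of [4, 9]. The cone $C(\bar u)$ consists of all $h\in L^\infty(Q)$ such that

$$h\ge0\ \text{ a.e. on }\{\bar u=u_a\},\qquad h\le0\ \text{ a.e. on }\{\bar u=u_b\},\qquad Sh\ge0\ \text{ on }K_0.$$

For $\beta,\tau>0$ put

$$Q_\tau:=\{|\bar p+L_u|\ge\tau\},\qquad P_\tau h:=\chi_{Q\setminus Q_\tau}h,$$

$$C_{\beta,\tau}(\bar u):=\Big\{h\in C(\bar u):\int_KSh\,d\bar\mu\le\beta\|P_\tau h\|_1\Big\}.$$

**(SSC)** There are $\beta,\tau,\delta>0$ such that $B[P_\tau h,P_\tau h]\ge\delta\|P_\tau h\|_2^2$ for all $h\in C_{\beta,\tau}(\bar u)$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Let the feasible pair $(\bar y,\bar u)$ satisfy the first order conditions (3.1)–(3.3), Assumption 4.1 and (SSC). Then for every $\delta'\in(0,\delta/2)$ there is $\rho>0$ such that*

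$$J(y,u)\ge J(\bar y,\bar u)+\delta'\|u-\bar u\|_{L^2(Q)}^2$$

*for all feasible pairs $(y,u)$ with $\|u-\bar u\|_{L^\infty(Q)}\le\rho$.*

*Proof.* Let $(y,u)$ be feasible with $\|v\|_\infty\le\rho\le\rho_0$. We may assume

$$J(y,u)-J(\bar y,\bar u)\le\frac\delta2\|v\|_2^2,\tag{4.1}$$

since otherwise there is nothing to prove.

*Step 1: The first order terms are small.* Testing (3.2) with $\bar u+\chi_Mv$ for measurable $M\subset Q$ shows that $(\bar p+L_u)v\ge0$ almost everywhere. Together with (3.3) and feasibility, this gives

$$\iint_Q(\bar p+L_u)v\ge\tau\|v-P_\tau v\|_1,\qquad\int_Kz\,d\bar\mu=\int_K(y-y_c)\,d\bar\mu\ge0.\tag{4.2}$$

By (3.5), (3.6) and (4.1), the sum of these two nonnegative integrals is at most $c\|v\|_2^2$. Hence

$$\|v-P_\tau v\|_1\le c\|v\|_2^2,\qquad\int_Kz\,d\bar\mu\le c\|v\|_2^2.\tag{4.3}$$

*Step 2: A critical direction.* Put

$$h:=v+\varepsilon(u_0-\bar u),\qquad\varepsilon:=\frac{\|z-Sv\|_\infty}{\gamma}.$$

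Lemma 2.4 gives $\varepsilon\le c\|v\|_2^2$. Both summands of $h$ satisfy the sign conditions of $C(\bar u)$. On $K_0$ we have

$$Sh\ge Sv+\varepsilon\gamma\ge z=y-y_c\ge0.$$

Thus $h\in C(\bar u)$. By (4.3), the difference $e:=v-P_\tau h=(v-P_\tau v)-\varepsilon P_\tau(u_0-\bar u)$ satisfies

$$\|e\|_1\le c\|v\|_2^2,\qquad\|e\|_\infty\le c\rho,\qquad\text{and hence}\qquad\|e\|_2\le c\sqrt\rho\,\|v\|_2.\tag{4.4}$$

Moreover, $\|Sh-z\|_\infty\le c\|v\|_2^2$ and $\|v\|_2^2\le\rho\|v\|_1$. So (4.3) and (4.4) give

$$\int_KSh\,d\bar\mu\le c\|v\|_2^2,\qquad\|P_\tau h\|_1\ge\|v\|_1-\|e\|_1\ge\Big(\frac1\rho-c\Big)\|v\|_2^2.$$

Consequently $h\in C_{\beta,\tau}(\bar u)$ once $\rho$ is small, independently of $(y,u)$.

*Step 3: Coercivity.* The symmetric form $\widetilde B:=B-\delta(\cdot,\cdot)_{L^2(Q)}$ is bounded in the $L^2$-norm by (3.5). Since $v-e=P_\tau h$, (SSC) gives $\widetilde B[v-e,v-e]\ge0$. By (4.4),

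$$B[v,v]-\delta\|v\|_2^2=\widetilde B[v-e,v-e]+\widetilde B[e,2v-e]\ge-c\sqrt\rho\,\|v\|_2^2.$$

Insert this into (3.6) and drop the nonnegative terms (4.2). We obtain

$$J(y,u)-J(\bar y,\bar u)\ge\Big(\frac\delta2-c\sqrt\rho\Big)\|v\|_2^2,$$

which proves the assertion for small $\rho$. ∎

## 5. Appendix

We verify that Theorem 4.2 contains [9, Theorem 4.2]. The states considered there are bounded weak solutions in our sense. Their linearized state $G'(\bar u)h$ solves (2.2) with $a=d_y$ and $f=h$, so it equals $Sh$. Restricting [9, Assumption 3.5] to $K_0$ gives Assumption 4.1. The cones and (SSC) coincide. The factor $\delta$ is missing in the display [9, (4.7)] but is used in the proof there, and our theorem covers every $\delta>0$, including $\delta=1$.

Only Assumption 2.1 and the adjoint equation remain to be checked.

### 5.1. The elliptic assumption

Let $W^{-1,q}_\Gamma$ denote the dual of $W^{1,q'}_\Gamma$, where $q'$ is the conjugate exponent. One hypothesis of [9, Theorem 4.2], namely [9, Assumption 2.6], provides an exponent $q\in(n,4)$ such that

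$$-\nabla\cdot\kappa\nabla+1:W^{1,q}_\Gamma\to W^{-1,q}_\Gamma\quad\text{is an isomorphism.}\tag{5.1}$$

Sobolev embedding gives $L^2(\Omega)\hookrightarrow W^{-1,q}_\Gamma$. By (5.1) and uniqueness of solutions in $V$,

$$\operatorname{dom}A\hookrightarrow W^{1,q}_\Gamma\hookrightarrow C^{1-n/q}(\overline\Omega).\tag{5.2}$$

This is Assumption 2.1.

**Remark 5.1.** Theorem 4.2 also applies without (5.1). Suppose that $\Omega\cup\Gamma$ is regular in the sense of Gröger, which is the geometric hypothesis [9, Assumption 2.2]. For $n\in\{2,3\}$, $q>n$ and bounded measurable elliptic $\kappa$, the operator $(-\nabla\cdot\kappa\nabla+1)^{-1}$ then maps $W^{-1,q}_\Gamma$ continuously into $C^\alpha(\overline\Omega)$ for some $\alpha>0$; see [7], or [6, Theorem 6]. This again gives Assumption 2.1. The further restrictions on the geometry and on $\kappa$, under which the appendix of [9] establishes (5.1) for $n=3$, are therefore not needed here. Our proof does not use this remark.

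### 5.2. The adjoint equation

In [9] the adjoint state belongs to $L^{r'}(0,T;W^{1,q'}_\Gamma)\subset L^1(Q)$, with $q$ as in (5.1) and a finite $r>2$. Its equation is

$$\int_0^T\langle w_t,\bar p\rangle\,dt+\iint_Q\big(\kappa\nabla w\cdot\nabla\bar p+d_y\,w\,\bar p\big)=\ell(w)\tag{5.3}$$

for all $w\in W^{1,r}(0,T;W^{-1,q}_\Gamma)\cap L^r(0,T;W^{1,q}_\Gamma)$ with $w(0)=0$.

We have corrected two misprints here: the display [9, (3.9)] omits the term with $d_y$ and has the opposite sign in front of $\bar\mu$. Equation (5.3) is the adjoint equation of the Lagrangian in [9, (3.4)], and it is the one on which the proof in [9] relies.

**Lemma 5.2.** *Under (5.1), equation (5.3) implies (3.1).*

*Proof.* Let $F\in C_0^\infty(Q)$ and $w=EF$, with $E$ from (2.4). Then $w_t=EF_t$ and $Aw=F-w_t$ belong to $C([0,T];L^2(\Omega))$. By (5.2), $w$ is admissible in (5.3), which becomes

$$\iint_Q\bar p\,\big(F+(d_y-1)EF\big)=\ell(EF).\tag{5.4}$$

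Any $F\in L^\infty(Q)$ is the almost everywhere limit of a uniformly bounded sequence $F_k\in C_0^\infty(Q)$. For finite $m>1/(1-\theta)$, estimate (2.5) and Hölder's inequality give

$$\|EF_k-EF\|_\infty\le c\|F_k-F\|_{L^m(0,T;L^2(\Omega))}\to0.$$

By dominated convergence, (5.4) holds for all $F\in L^\infty(Q)$. Given $f\in L^\infty(Q)$, choose $F=f+(1-d_y)Sf$. Then $EF=Sf$ by (2.4), and (5.4) is (3.1). ∎

The remaining first order conditions of [9] are (3.2), (3.3) and $\bar\mu\ge0$. Hence [9, Theorem 4.2] follows from Theorem 4.2.
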